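# A Short Proof of Closed-Cone Strong Duality for Scalarized SOS-convex Problems over an LMI Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao, Lee, Ogata and Tanaka studied the $\epsilon$-constraint and hybrid scalarizations of a multi-objective problem with SOS-convex objectives and a linear matrix inequality (LMI) constraint. They proved that, under a closed cone condition, each feasible scalarization has the same value as a sum of squares program and a moment program, and that the sum of squares program attains this value when it is finite. We give a short, self-contained proof based on one separation lemma. Applied to the constraint cone, the lemma yields the multipliers; applied to the zero cone, it yields the sum of squares. The proof needs no conjugate calculus, no attainment theorem for convex polynomials, and no closedness theorem for the cone of sums of squares. Their theorems on recovering efficient solutions from optimal solutions of the moment programs are also proved, without the closed cone condition.

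*2020 Mathematics Subject Classification.* 90C29, 90C22, 90C46.

*Key words and phrases.* SOS-convex polynomials, strong duality, closed cone condition, multi-objective optimization.

## 1. Introduction

Let $f_1,\dots,f_p$ be SOS-convex polynomials on $\mathbb R^n$ (see Definition 2.1) of degree at most $2d$, where $d\ge1$. Let $F(x):=A_0+\sum_{i=1}^n x_iA_i$, where the $A_i$ are symmetric $m\times m$ matrices. Our subject is the problem

$$
\operatorname{Min}\ f(x):=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad F(x)\succeq0, \tag{1.1}
$$

whose feasible set $K$ is taken to be nonempty. Inequalities between vectors are read componentwise.

**Definition 1.1.** We call $\bar x\in K$ an *efficient solution* of (1.1) if every $x\in K$ with $f(x)\le f(\bar x)$ satisfies $f(x)=f(\bar x)$.

Two classical scalarizations serve to find such points (see [3]). For an index $j$ and $\epsilon\in\mathbb R^p$, the $\epsilon$-constraint problem is

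$$
\inf\ f_j(x)\quad\text{s.t.}\quad F(x)\succeq0,\quad f_k(x)\le\epsilon_k\ \ (k\ne j). \tag{1.2}
$$

For $z\in K$ and a vector $\lambda$ with positive entries, the hybrid problem is

$$
\inf\ \lambda^Tf(x)\quad\text{s.t.}\quad F(x)\succeq0,\quad f(x)\le f(z). \tag{1.3}
$$

Jiao, Lee, Ogata and Tanaka [10] attach two semidefinite programs to each of these problems. Their main theorem [10, Theorems 3.5 and 3.17] assumes that the scalar problem is feasible and that a cone built from its constraints is closed. The conclusion is

$$
\inf(\text{scalar problem})=\sup(\text{sum of squares program})=\inf(\text{moment program}),
$$

with the supremum attained when finite. From this they derive procedures for computing efficient solutions. A related single-objective theorem is due to Jeyakumar and Li [7]. The closed cone condition goes back to Jeyakumar, Dinh and Lee; see [2].

The proof in [10] has two substantial ingredients. The first is a Farkas lemma, which produces Lagrange multipliers. It is derived from formulas for the epigraphs of the conjugates of a sum and of a supremum. The second is the theorem that a nonnegative SOS-convex polynomial is a sum of squares. The usual proof of that theorem combines the attainment theorem of Belousov and Klatte [1] with a lemma of Helton and Nie [5, Lemma 8]; see, for instance, the proof of [8, Theorem 2.3].

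The closest argument to ours is a recent proof of the second ingredient by Guo, Guo and Li [4, Lemma 3.1], which covers a wider class of polynomials. They use the closedness of the cone of sums of squares to obtain a separating functional $L$, perturb $L$ if $L(1)=0$, and apply a Jensen inequality. For SOS-convex polynomials this inequality is due to Lasserre [11, Theorem 2.6]. Inserting their lemma into [10] gives the shortest earlier route that we know, but that route still needs the Farkas lemma.

We also separate and then apply Jensen's inequality, but we separate different sets. One is a closed cone of affine functions. The other is the convex hull of the normalized squares and the negative of the polynomial to be certified. This choice has three effects:

- The second set is compact, so no closedness theorem for sums of squares is needed.
- It contains the constant $1$, so $L(1)>0$ holds automatically.
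- The first set is arbitrary, so both ingredients come from one statement, Lemma 3.1.

Apart from calculus, linear algebra and elementary properties of convex functions, we use only the two textbook facts stated in Section 2. Jensen's inequality is proved there as well.

The contribution of this note is Lemma 3.1 with its proof, and its use in Theorem 3.5. The remaining arguments are known and are included for completeness. In particular, the passage from the moment program to the scalar problem is that of Lasserre [11, Theorem 3.3] and of Huang and Nie [6, Section 3]. It involves no duality, so it shows that the closed cone condition can be deleted from [10, Theorems 3.7, 3.9, 3.11 and 3.19].

Section 2 sets up the notation. Section 3 proves the duality theorem for both scalarizations at once and then turns to efficient solutions. Section 4 concludes.

## 2. Preliminaries

Write $\mathbb R[x]_k$ for the space of real polynomials in $x=(x_1,\dots,x_n)$ of degree at most $k$, so that $\mathbb R[x]_1$ is the space of affine functions. We write $q=\sum_\alpha q_\alpha x^\alpha$ and let $\|q\|$ be the Euclidean norm of the coefficient vector. Let $\Sigma\subset\mathbb R[x]_{2d}$ be the cone of sums of squares of elements of $\mathbb R[x]_d$. For symmetric matrices, $\langle X,Y\rangle:=\operatorname{tr}(XY)$. All cones contain $0$.

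We use the following facts about finite-dimensional spaces.

* **(F1)** The convex hull $\operatorname{co}S$ of a compact set $S$ is compact [13, Theorem 17.2].
* **(F2)** If a nonempty compact convex set $T$ is disjoint from a closed convex cone $D$, then some linear functional is positive on $T$ and nonpositive on $D$. This is strong separation [13, Corollary 11.4.2], since a linear functional bounded above on a cone has supremum $0$ there.

Let $v_k(x):=(x^\alpha)_{|\alpha|\le k}$, and define symmetric matrices $B_\alpha$ by $v_d(x)v_d(x)^T=\sum_{|\alpha|\le2d}x^\alpha B_\alpha$. For $y=(y_\alpha)_{|\alpha|\le 2d}$, put

$$
L_y(q):=\sum_\alpha q_\alpha y_\alpha,\qquad M(y):=\sum_\alpha y_\alpha B_\alpha,\qquad \pi(y):=(L_y(x_1),\dots,L_y(x_n)).
$$

If $w=c^Tv_d$, then $(w^2)_\alpha=\langle B_\alpha,cc^T\rangle$ and $L_y(w^2)=c^TM(y)c$. The positive semidefinite matrices are exactly the sums of matrices $cc^T$. Hence, for $q\in\mathbb R[x]_{2d}$,

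$$
q\in\Sigma\iff \text{there is }X\succeq0\text{ with } q_\alpha=\langle B_\alpha,X\rangle\text{ for all }\alpha, \tag{2.1}
$$

and

$$
M(y)\succeq0\iff L_y\ge0\text{ on }\Sigma. \tag{2.2}
$$

**Definition 2.1** ([5])**.** A polynomial $q$ is *SOS-convex* if its Hessian factors as $\nabla^2q=HH^T$ with a polynomial matrix $H$.

Such a polynomial is convex. Affine functions are SOS-convex. So are nonnegative combinations of SOS-convex polynomials, as one sees by placing the scaled factors $H$ side by side.

The next lemma and its proof are Lasserre's, building on [5].

**Lemma 2.2** ([11, Theorem 2.6])**.** *Let $L$ be a linear functional on $\mathbb R[x]_{2d}$ with $L(1)=1$ and $L\ge0$ on $\Sigma$. Put $u:=(L(x_1),\dots,L(x_n))$. Then $q(u)\le L(q)$ for every SOS-convex $q\in\mathbb R[x]_{2d}$.*

*Proof.* Let $\nabla^2q=HH^T$. Terms of highest degree cannot cancel in a sum of squares, so the diagonal of this identity shows that the entries of $H$ have degree at most $d-1$. By Taylor's formula,

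$$
q(x)=q(u)+\nabla q(u)^T(x-u)+\int_0^1(1-t)\,\bigl|H(u+t(x-u))^T(x-u)\bigr|^2\,dt,
$$

where $|\cdot|$ is the Euclidean length. Apply $L$. The first term gives $q(u)$ and the second gives $0$. The integrand lies in $\Sigma$ for each $t\in[0,1]$, and $L$ commutes with coefficientwise integration. The third term therefore contributes a nonnegative number. $\square$

## 3. Main results: duality and efficient solutions

### 3.1. The scalar problem

Both (1.2) and (1.3) have the form

$$
\inf\ \varphi(x)\quad\text{s.t.}\quad F(x)\succeq0,\quad g_k(x)\le0\ \ (k=1,\dots,l), \tag{3.1}
$$

where $\varphi,g_1,\dots,g_l\in\mathbb R[x]_{2d}$ are SOS-convex. Throughout this subsection, the feasible set $\Omega$ of (3.1) is assumed nonempty.

For $\mu\in\mathbb R^l_+$ and $Z\succeq0$, the polynomial

$$
h_{\mu,Z}:=\sum_{k=1}^l\mu_kg_k-\langle Z,F(\cdot)\rangle
$$

is SOS-convex and is nonpositive on $\Omega$. The affine minorants of these polynomials form a convex cone

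$$
\mathcal C:=\{a\in\mathbb R[x]_1:\ a\le h_{\mu,Z}\text{ on }\mathbb R^n\text{ for some }\mu\ge0,\ Z\succeq0\}. \tag{3.2}
$$

For any cone $D\subset\mathbb R[x]_1$, put

$$
V(D):=\{x\in\mathbb R^n:\ a(x)\le0\text{ for all }a\in D\}.
$$

The following lemma is the core of the proof.

**Lemma 3.1.** *Let $D\subset\mathbb R[x]_1$ be a closed convex cone with $V(D)\neq\emptyset$. If $q\in\mathbb R[x]_{2d}$ is SOS-convex and nonnegative on $V(D)$, then $q+a\in\Sigma$ for some $a\in D$.*

*Proof.* By (F1), the set

$$
T:=\operatorname{co}\bigl(\{-q\}\cup\{w^2:\ w\in\mathbb R[x]_d,\ \|w\|=1\}\bigr)
$$

is compact. Suppose that it misses $D$. By (F2), some linear functional $L$ on $\mathbb R[x]_{2d}$ is positive on $T$ and nonpositive on $D$. Then $L\ge0$ on $\Sigma$, and since $1\in T$ we may scale so that $L(1)=1$. The point $u$ of Lemma 2.2 satisfies

$$
a(u)\le L(a)\le0\quad(a\in D),\qquad q(u)\le L(q)<0 .
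$$

Thus $q$ is negative at a point of $V(D)$, a contradiction.

Hence $D$ contains a convex combination $b=-\theta q+\sum_i\theta_iw_i^2$ with all $\|w_i\|=1$. If $\theta=0$, then the affine function $b$ is nonnegative and nonzero, so it is a positive constant. This is impossible because $V(D)\ne\emptyset$. Therefore $\theta>0$, and $q+b/\theta\in\Sigma$. $\square$

The *sum of squares program* for (3.1) is

$$
\begin{aligned}
\sup_{\gamma,\mu,Z,X}\ \gamma\quad\text{s.t.}\quad&(\varphi+h_{\mu,Z}-\gamma)_\alpha=\langle B_\alpha,X\rangle\quad(|\alpha|\le2d),\\
&\mu\ge0,\quad Z\succeq0,\quad X\succeq0 .
\end{aligned} \tag{3.3}
$$

By (2.1), a suitable $X$ exists exactly when $\varphi+h_{\mu,Z}-\gamma\in\Sigma$. The *moment program* is

$$
\begin{aligned}
\inf_y\ L_y(\varphi)\quad\text{s.t.}\quad& L_y(g_k)\le0\quad(k=1,\dots,l),\\
&F(\pi(y))\succeq0,\quad M(y)\succeq0,\quad y_0=1 .
\end{aligned} \tag{3.4}
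$$

**Assumption 3.2.** The cone $\mathcal C$ is closed.

*Remark 3.3.* This is exactly the condition of [10], where the cone is written as

$$
\bigcup_{\mu\ge0}\operatorname{epi}\Bigl(\sum_k\mu_kg_k\Bigr)^*+\Bigl\{\bigl(-\langle Z,A_1\rangle,\dots,-\langle Z,A_n\rangle,\ \langle Z,A_0\rangle+r\bigr):\ Z\succeq0,\ r\ge0\Bigr\}.
$$

To see this, identify $(\xi,\beta)\in\mathbb R^n\times\mathbb R$ with the function $\xi^Tx-\beta$. By the definition of the conjugate, $\operatorname{epi}g^*$ becomes the set of affine minorants of $g$. The second summand becomes the set of functions $-\langle Z,F(\cdot)\rangle-r$. So the sum is (3.2).

*Remark 3.4.* As is well known, Assumption 3.2 follows from Slater's condition, namely that $F(\hat x)\succ0$ and all $g_k(\hat x)<0$ for some $\hat x$. Indeed, there is then $\delta>0$ with $h_{\mu,Z}(\hat x)\le-\delta(\sum_k\mu_k+\operatorname{tr}Z)$ for all $\mu\ge0$ and $Z\succeq0$. If $a_\nu\le h_{\mu_\nu,Z_\nu}$ and $a_\nu\to a$, evaluation at $\hat x$ shows that $(\mu_\nu,Z_\nu)$ is bounded. Any limit point $(\mu,Z)$ satisfies $a\le h_{\mu,Z}$.

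We now prove the main theorem, with the convention $\sup\emptyset=-\infty$.

**Theorem 3.5.** *Let $\varphi,g_1,\dots,g_l\in\mathbb R[x]_{2d}$ be SOS-convex, and let $\Omega\ne\emptyset$.*

(i) *One has $\inf(3.1)=\inf(3.4)$.*

(ii) *Under Assumption 3.2, one also has $\inf(3.1)=\sup(3.3)$, and the supremum is attained when this value is finite.*

*Proof.* (i) If $x\in\Omega$ and $y=v_{2d}(x)$, then $L_y$ is evaluation at $x$. So $y$ is feasible for (3.4), with value $\varphi(x)$. Conversely, let $y$ be feasible for (3.4). By (2.2), Lemma 2.2 applies to $L_y$. Using it for the $g_k$ and for $\varphi$, we get

$$
\pi(y)\in\Omega,\qquad \varphi(\pi(y))\le L_y(\varphi). \tag{3.5}
$$

The two infima are therefore equal.

(ii) Let $\bar\gamma:=\inf(3.1)$. If $(\gamma,\mu,Z,X)$ is feasible for (3.3), then $\varphi\ge\varphi+h_{\mu,Z}\ge\gamma$ on $\Omega$. Hence $\sup(3.3)\le\bar\gamma$, and we may suppose that $\bar\gamma$ is finite.

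We claim that $V(\mathcal C)=\Omega$. Every $h_{\mu,Z}$ is nonpositive on $\Omega$, so $\Omega\subset V(\mathcal C)$. If $u\notin\Omega$, then some $h_{\mu,Z}$ is positive at $u$: take a violated $g_k$, or $-c^TF(\cdot)c$ with $c^TF(u)c<0$. By convexity, the affine tangent of this polynomial at $u$ belongs to $\mathcal C$. It is positive at $u$, so $u\notin V(\mathcal C)$.

Lemma 3.1 with $D=\mathcal C$ now gives an affine function $a\le h_{\mu,Z}$, for some $\mu\ge0$ and $Z\succeq0$, such that $\varphi-\bar\gamma+a\in\Sigma$. The SOS-convex polynomial $\varphi-\bar\gamma+h_{\mu,Z}$ is therefore nonnegative on $\mathbb R^n$. By Lemma 3.1 with $D=\{0\}$, it belongs to $\Sigma$. Thus (3.3) has a feasible point of value $\bar\gamma$. $\square$

The recovery of optimal solutions needs only part (i), so Assumption 3.2 plays no role in it.

**Theorem 3.6.** *If $\bar y$ is an optimal solution of (3.4), then $\pi(\bar y)$ is an optimal solution of (3.1).*

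*Proof.* By (3.5) and Theorem 3.5(i), we have $\pi(\bar y)\in\Omega$ and $\varphi(\pi(\bar y))\le L_{\bar y}(\varphi)=\inf(3.1)$. $\square$

### 3.2. The $\epsilon$-constraint method

Take $\varphi=f_j$, and let the $g_k$ be the polynomials $f_k-\epsilon_k$ with $k\ne j$. Then (3.1) is (1.2), and our programs (3.3) and (3.4) are the programs (3.7) and (3.8) of [10]. Hence Theorems 3.5 and 3.6 contain [10, Theorems 3.5 and 3.7]. Denote this instance of the moment program by $\mathrm M_j(\epsilon)$.

The next theorem is [10, Theorems 3.9 and 3.11] with the closed cone condition removed. The sequential scheme in (i) comes from Lee and Jiao [12]. The strict convexity behind (ii) is [9, Lemma 3.1], and we prove directly what we need of it.

**Theorem 3.7.** *Let $f_1,\dots,f_p\in\mathbb R[x]_{2d}$ be SOS-convex.*

(i) *Let $x^{(0)}\in K$. For $j=1,\dots,p$ in turn, suppose that $\mathrm M_j(f(x^{(j-1)}))$ has an optimal solution $y^{(j)}$, and put $x^{(j)}:=\pi(y^{(j)})$. Then $x^{(p)}$ is an efficient solution of (1.1).*

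(ii) *Suppose that $\nabla^2f_j(\tilde x)\succ0$ for some $j$ and some $\tilde x\in\mathbb R^n$. If (1.2) is feasible and $\bar y$ is an optimal solution of $\mathrm M_j(\epsilon)$, then $\bar x:=\pi(\bar y)$ is an efficient solution of (1.1).*

*Proof.* (i) Inductively, $x^{(j-1)}$ is feasible for the $j$th scalar problem, and $x^{(j)}$ is optimal for it by Theorem 3.6. Thus $f(x^{(j)})\le f(x^{(j-1)})$ for every $j$. Let $x\in K$ satisfy $f(x)\le f(x^{(p)})$. Then $x$ is feasible for all $p$ scalar problems, so

$$
f_j(x)\ge f_j(x^{(j)})\ge f_j(x^{(p)})\qquad(j=1,\dots,p).
$$

Hence $f(x)=f(x^{(p)})$.

(ii) By Theorem 3.6, $\bar x$ solves (1.2). Let $x\in K$ satisfy $f(x)\le f(\bar x)$, and put $\eta:=x-\bar x$. Then $x$ also solves (1.2). By convexity, $f_j$ is constant on the segment from $\bar x$ to $x$. Since $f_j$ is a polynomial, $f_j(\bar x+t\eta)=f_j(\bar x)$ for all real $t$. Convexity also gives

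$$
f_j(\tilde x+t\eta)\le\tfrac12f_j(2\tilde x-\bar x)+\tfrac12f_j(\bar x+2t\eta),
$$

and the right side does not depend on $t$. A convex function on $\mathbb R$ that is bounded above is constant. So $\eta^T\nabla^2f_j(\tilde x)\eta=0$, which forces $x=\bar x$. $\square$

The scheme in (i) can itself produce scalar problems that violate Assumption 3.2.

**Example 3.8.** Let $n=d=1$, $f(x)=(x^2,x)$ and $F(x)=\operatorname{diag}(1+x,1-x)$, so that $K=[-1,1]$. Starting from $x^{(0)}=1$, the first step gives $x^{(1)}=0$. The second step minimizes $x$ over $K$ subject to $x^2\le0$, and its value is $0$. Attainment of this value in (3.3) would require

$$
x+\mu x^2-Z_{11}(1+x)-Z_{22}(1-x)\in\Sigma .
$$

Evaluation at $0$ forces $Z=0$, and $x+\mu x^2$ takes negative values for every $\mu\ge0$. By Theorem 3.5(ii), $\mathcal C$ is not closed. Nevertheless, the moment constraints $y_1^2\le y_2\le0$ leave only $y=(1,0,0)$. Theorem 3.7(i) applies and returns the efficient solution $0$.

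### 3.3. The hybrid method

Take $\varphi=\lambda^Tf$ and $g_k=f_k-f_k(z)$ for $k=1,\dots,p$. Then (3.1) is (1.3), which is feasible because $z\in K$. Our programs (3.3) and (3.4) are now the programs (3.23) and (3.24) of [10], so Theorem 3.5 contains [10, Theorem 3.17]. The following statement gives [10, Theorem 3.19 and Corollary 3.20] with no constraint qualification.

**Theorem 3.9.** *Let $f_1,\dots,f_p\in\mathbb R[x]_{2d}$ be SOS-convex, let $z\in K$, and let $\lambda$ have positive entries. If $\bar y$ is an optimal solution of the moment program for (1.3), then $\bar x:=\pi(\bar y)$ is an efficient solution of (1.1).*

*Proof.* By Theorem 3.6, $\bar x$ solves (1.3). Any $x\in K$ with $f(x)\le f(\bar x)$ is feasible for (1.3), so $\lambda^Tf(x)\ge\lambda^Tf(\bar x)$. Since all entries of $\lambda$ are positive, $f(x)=f(\bar x)$. $\square$

## 4. Conclusions

Under the closed cone condition, the multipliers and the sum of squares certificate in the duality theorem of [10] both come from Lemma 3.1. The condition is used at one point only, to apply that lemma to $\mathcal C$. Example 3.8 shows that attainment in the sum of squares program can fail without it. The moment program of a feasible scalarization is exact regardless, and the procedures of Theorems 3.7 and 3.9 need no constraint qualification. As in [10], the existence of optimal solutions of the moment programs is a hypothesis of those procedures.
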